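# How Far Can Randomized Transactions Be Compressed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A client who hides a transaction of $m$ items, out of $n$, among random false items must send a very long record. Evfimievski, Gehrke and Srikant replace the record by a pseudorandom seed, changing neither the server's posterior probabilities nor the distribution of any $s\le m$ randomized items. When false items have probability $1/2$, their seed has about $\frac{m+s}{2}\log n$ bits.

We study how much shorter the seed can be, for a fixed nondegenerate operator and growing $n$. Let posterior odds change by a factor of at most $1+\delta\le 2$. For false-item probability $1/2$ and even $m-s$, we prove that the optimal length is
$$\min\{\,s\log n+2\log(1/\delta),\ \tfrac{m+s}{2}\log n\,\}+O(1),$$
and we come within $O(\log\log n)$ bits of it by an efficient construction. Next, we require only that the amplification (local differential privacy) parameter be unchanged. For threshold operators, $(3s+1)\log n+O(1)$ bits then suffice. Yet the original seed remains optimal when $m<2s$, the false-item probability is $1/2$, and the threshold is the unique one that retains the most true items. Finally, for even $m$ and false-item probability $1/2$, we find the optimal tradeoff between message length and variance for public-coin operators that create no new privacy breach.

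## 1. INTRODUCTION

Randomization lets a server mine frequent itemsets without seeing any client's transaction. Its cost is partly statistical and partly one of communication, since the true items are hidden among false items drawn from the whole catalogue. This paper concerns the second cost. We first describe what is known.

**Pseudorandom Seeds** Evfimievski, Gehrke and Srikant [11] introduced the amplification condition, now called local differential privacy, and applied it to the select-a-size operator. They also compressed this operator, using $(m+s)$-wise independent false items. Independence of order $m$ preserves privacy, and $s$ further orders preserve the support estimate of every itemset of size at most $s$. They give no lower bound on the seed length.

Feldman and Talwar [12] compress general efficient randomizers under a cryptographic assumption, and treat the case $m=s=1$ unconditionally by pairwise independence. For one-item transactions, Acharya and Sun [1] prove logarithmic lower bounds, and Gentle [13] shows that exactly optimal estimation requires block designs.

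**Public Coins** Messages can be much shorter if each client shares fresh randomness with the server [8, 16, 20]. The work closest to ours is that of Bang and Lee [6]. They use public coins to reproduce the whole output distribution of an operator that flips items independently, for $m\ge2$. Keeping the amplification parameter costs them $\log\log n+O(1)$ bits. Revealing nothing beyond the output costs $\lfloor m/2\rfloor\log n+O(1)$ bits at false-item probability $1/2$. In between, $M$ messages leak $\Theta(1/M)$ extra information.

In the model of [11] there are no public coins, so one seed must pay for both privacy and support recovery. Each task forces some number of seeds. Our main result is that these two numbers multiply, until their product reaches the size of the construction in [11].

**Paper Outline** Section 2 gives the definitions and a summary. Section 3 proves the main lower bound, and Section 4 matches it. Section 5 treats amplification alone, and Section 6 treats public coins. Section 7 lists open questions. Three proofs are in the appendix.

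## 2. OVERVIEW

### 2.1 Basic Notions

**The Operator** A transaction $t$ is an $m$-element subset of the $n$ items. We identify itemsets $x$ with vectors in $\{0,1\}^n$. Let $\mu$ be the distribution that includes each item independently with probability $\rho\in(0,1)$. A *select-a-size* operator $R$ has transition probabilities
$$p[t\to x]=\mu(x)\,b[\,|x\cap t|\,],$$
where $b[0],\dots,b[m]>0$ are the balanced parameters of [11].

An operator is *$\gamma$-amplifying* if $p[t_1\to y]\le\gamma\,p[t_2\to y]$ for all $t_1,t_2,y$. We put $\gamma=\max b/\min b$, so that $R$ is $\gamma$-amplifying and $1/\gamma\le b\le\gamma$. We call $R$ a *threshold operator* if, for some $0\le j_*<m$, we have $b[j]=b[0]$ for $j\le j_*$ and $b[j]=\gamma b[0]$ for $j>j_*$, with $\gamma>1$. These are the operators recommended in [11].

Let $\sigma^2=\rho(1-\rho)$ and $\chi_A(x)=\prod_{i\in A}\frac{x_i-\rho}{\sigma}$. The functions $\chi_A$ are orthonormal under $\mu$. Define $\kappa_0,\dots,\kappa_m$ by
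$$b[\,|x\cap t|\,]=\sum_{A\subseteq t}\kappa_{|A|}\,\chi_A(x).$$
Then $\kappa_m=\beta\sigma^m$, where $\beta=\sum_j(-1)^{m-j}\binom mj b[j]$.

**Assumptions** We fix $m$, $\rho$, $b$ and an integer $1\le s\le m$, and take $n$ sufficiently large. Positive constants $c,C$ may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the fixed parameters, never on $n$, $\delta$ or the number of seeds. Logarithms are binary.

We assume throughout that $R$ is *nondegenerate*: $\kappa_1,\dots,\kappa_s$ and $\kappa_m$ are nonzero. The first $s$ conditions make $\chi_A/\kappa_{|A|}$ an unbiased support estimator for $|A|\le s$. The last holds for every threshold operator, because $|\beta|=(\gamma-1)b[0]\binom{m-1}{j_*}$.

**Compression** A *compression* of $R$ is an operator $R'$ with $M$ outputs, called seeds, together with a map $\tau$ from seeds to itemsets. We write $p'[t\to\xi]$ for its transition probabilities and discard seeds that never occur. Its length is $\log M$ bits.

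**Definition 1.** *A compression is* $s$-exact *if $\tau(R'(t))\cap A$ and $R(t)\cap A$ have the same distribution for all $t$ and all $|A|\le s$. Equivalently,*
$$\mathbf E\,\chi_A(\tau(R'(t)))=\kappa_{|A|}\,\mathbf 1[A\subseteq t]\qquad(|A|\le s).\tag{1}$$

**Definition 2.** *For $0\le\delta\le1$, a compression is* $\delta$-faithful *if for all $t_1,t_2,\xi$,*
$$\frac{p'[t_1\to\xi]}{p'[t_2\to\xi]}\le(1+\delta)\,\frac{p[t_1\to\tau(\xi)]}{p[t_2\to\tau(\xi)]}.$$

For any prior and any property, the posterior odds given $\xi$ are then within a factor $1+\delta$ of the odds given $R(t)=\tau(\xi)$. A $\delta$-faithful compression is $(1+\delta)\gamma$-amplifying.

Section 5 of [11] turns any $(m+s)$-wise independent generator into an $s$-exact, $0$-faithful compression. For $\rho=1/2$, BCH codes (with a parity bit if $m+s$ is odd [3]) give
$$M=O\big(n^{\lfloor(m+s)/2\rfloor}\big).\tag{2}$$

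### 2.2 Contributions

**Optimal Seed Length** Table 1 summarizes Sections 3–5. The lower bounds apply to arbitrary compressions, with no assumption of linearity or efficiency. The last row is tight for $m\le2s$. For larger $m$ we determine the coefficient of $\log n$ only up to an absolute constant factor.

| Privacy requirement | Optimal length, up to $O(1)$ bits |
|---|---|
| $0$-faithful | $\frac{m+s}2\log n$ |
| $\delta$-faithful | $\min\{s\log n+2\log\frac1\delta,\ \frac{m+s}2\log n\}$ |
| $\gamma'$-amplifying, for fixed $\gamma'>\gamma$ | $s\log n$ |
| $\gamma$-amplifying | between $\min\{\lfloor\frac{3s}2\rfloor,\frac{m+s}2\}\log n$ and $\min\{3s+1,\frac{m+s}2\}\log n$ |

**Table 1:** $s$-exact compression for $\rho=1/2$ and even $m-s$. The last row concerns tuned threshold operators (Definition 4).

**An Efficient Operator** For $\rho=1/2$, Section 4.2 gives an explicit $s$-exact, $\delta$-faithful compression in which each item of the transaction costs about one bit, instead of $\frac12\log n$ bits.

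**Avoiding New Breaches** Section 6 drops exactness, allows public coins, and asks only that no privacy breach occur unless $R$ has it too. For even $m$, unbiased estimates of item supports from $M$ messages must then have variance $\Omega(\max\{1,n/M^{2/m}\})$. This is tight for $\rho=1/2$.

## 3. A LOWER BOUND ON THE NUMBER OF SEEDS

Support recovery alone has a simple cost.

**Statement 1.** *Every $s$-exact compression has $M\ge\binom{n-m+s}{s}$.*

*Proof.* Fix a set $Z$ of $m-s$ items, and let $A,A'$ range over the $s$-itemsets disjoint from $Z$. The matrix with entries $\sum_\xi p'[A\cup Z\to\xi]\,\chi_{A'}(\tau(\xi))$ has rank at most $M$. By (1) it equals $\kappa_s I$. □

To account for privacy, we compare the posterior given a seed with the posterior given the itemset it encodes. Write $\mathbf E_t$ for the average over all transactions, and put
$$q(\xi)=\mathbf E_t\,p'[t\to\xi],\qquad f_\xi(t)=\frac{p'[t\to\xi]}{q(\xi)},\qquad \omega(\xi)=\frac1{\mathbf E_t\,b[\,|\tau(\xi)\cap t|\,]}.$$
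Note that $1/\gamma\le\omega\le\gamma$. The symbol $\mathbf E_\xi$ refers to the distribution $q$.

**Definition 3.** *The* discrepancy *of a compression is $\Delta=\mathbf E_\xi\mathbf E_t\,\eta_\xi(t)^2$, where*
$$\eta_\xi(t)=f_\xi(t)-\omega(\xi)\,b[\,|\tau(\xi)\cap t|\,].$$

**Statement 2.** *Let $m-s=2r$ be even. Every $s$-exact, $2\gamma$-amplifying compression satisfies*
$$M\ \ge\ \frac{c\,n^s}{\Delta+n^{-r}}.$$

Without the factor $n^s$, this is a bound of the kind proved by Rao [19], Welch [21], Alon [2], and Bang and Lee [6]. The difficulty in gaining that factor is that $s$-exactness does not determine second moments of polynomials of degree $s$. We find a large subspace on which these moments are bounded. We then project onto it on both sides of a matrix, which restores the positivity that Welch's argument needs.

We use two tools. The first is a difference operator. Given disjoint ordered pairs of items $(i_k,i'_k)$, put $d_k(x)=x_{i_k}-x_{i'_k}$, and put $d_T=\prod_{k\in T}d_k$ for a set $T$ of pairs. A *transversal* $A$ of $T$ takes one item from each pair. Its sign $\operatorname{sgn}A$ is $-1$ to the number of second items taken. For $|T|=m$, let $\nabla_TF=\sum_t\operatorname{sgn}(t)F(t)$, summed over the transversals of $T$. Then
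$$\nabla_T\,b[\,|x\cap t|\,]=\beta\,d_T(x),\qquad \nabla_T\,\mathbf 1[A\subseteq t]=0\quad\text{for }|A|<m.\tag{3}$$
Indeed, the terms cancel in pairs if some $d_k(x)$ is zero, or if $A$ misses some pair of $T$. Otherwise the first sum is the $m$-th difference of $b$, with sign $d_T(x)$.

The second tool concerns the elementary symmetric polynomials $e_k$.

**Lemma 1.** *If $k\ge2$ is even and $\sum_i y_i^2\le v$, then $k!\,e_k(y)\ge\frac12(\sum_i y_i)^k-C_k\,v^{k/2}$.*

*Proof.* Let $p_j=\sum_i y_i^j$. By Newton's identities, $k!\,e_k-p_1^k$ is a fixed linear combination of products $p_1^a\,p_{j_1}\cdots p_{j_l}$ of degree $k$, with $a\le k-2$ and all $j_i\ge2$. Each product has absolute value at most $|p_1|^av^{(k-a)/2}$. Apply Young's inequality to each. □

*Proof of Statement 2.* By Statement 1 we may assume $r\ge1$. We regard functions of $x$ as functions of $\xi$ through $\tau$. Put
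$$h=\lfloor n/4\rfloor,\qquad D=\binom hs,\qquad K=\frac{2\gamma}{\sigma^s|\kappa_s|},\qquad \alpha=\frac1{4K}.$$

*Step 1: choosing the pairs.* Choose $2h$ disjoint ordered pairs uniformly at random, in two blocks of $h$ pairs. Below, $B$ ranges over sets of $s$ pairs from the first block, and $U$ over sets of $2r$ pairs from the second. Let $N_1(\xi)$ and $N_2(\xi)$ count the pairs with $d_k\ne0$ in the two blocks.

Each transversal of $B\cup U$ is a uniformly random transaction. By Cauchy–Schwarz and Markov's inequality, with probability at least $2/3$,
$$\sum_{B,U}\mathbf E_\xi(\nabla_{B\cup U}\,\eta_\xi)^2\le3\cdot4^m\,Dh^{2r}\Delta.\tag{4}$$

Call $\xi$ *mixed* if $\tau(\xi)$ contains at least $\alpha^2h$ items and omits at least $\alpha^2h$ items. For a mixed seed, $N_2$ has mean at least $2c_1h$ for a constant $c_1>0$. Its variance is $O(h)$, because the events $d_k\ne0$ have pairwise covariances $O(1/n)$. By Chebyshev's inequality, the mixed seeds with $N_2<c_1h$ have expected $q$-mass $O(1/n)$. Fix pairs for which this mass is at most $\alpha/2$ and (4) holds.

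*Step 2: a subspace with bounded second moments.* Let $\phi(\xi)=(d_B(\xi))_B\in\mathbb R^D$. The matrix $\mathbf E_\xi\,\phi\phi^{\mathsf T}$ has trace at most $D$, so at least $D/2$ of its eigenvalues are at most $2$. Let $\Pi$ be the orthogonal projection onto the span of their eigenvectors, and let $\psi=\Pi\phi$. Then $\mathbf E_\xi\,\psi\psi^{\mathsf T}\preceq2I$. Hence, for every real function $a(\xi)$ and independent seeds $\xi,\xi'$,
$$\|\mathbf E_\xi\,a\psi\|^2\le2\,\mathbf E_\xi\,a^2,\qquad \mathbf E_{\xi,\xi'}\langle\psi(\xi),\psi(\xi')\rangle^2\le4D.\tag{5}$$

We claim that $\psi$ is long on a constant mass of seeds. Fix a set $Z$ of $m-s$ items outside the first block, and define
$$g_B(\xi)=\frac1{2^s\sigma^s\kappa_s}\sum_{A\text{ transversal of }B}\operatorname{sgn}(A)\,f_\xi(A\cup Z).$$
Amplification gives $0\le f_\xi\le2\gamma$, so $|g_B|\le K$. Also $d_{B'}=\sigma^s\sum_{A'}\operatorname{sgn}(A')\chi_{A'}$, summed over the transversals of $B'$. Thus (1) gives $\mathbf E_\xi\,g_Bd_{B'}=\mathbf 1[B=B']$, and
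$$D/2\le\operatorname{tr}\Pi=\mathbf E_\xi\langle g,\psi\rangle\le K\sqrt D\ \mathbf E_\xi\|\psi\|.$$
Since $\|\psi\|\le\sqrt D$, the seeds with $\|\psi\|\ge\alpha\sqrt D$ have mass at least $\alpha$. These seeds are mixed, because
$$\alpha^2D\le\|\phi\|^2=\binom{N_1}s\le\frac{N_1}hD.$$
So there is a set $G$ of mass at least $\alpha/2$ on which $\|\psi\|^2\ge\alpha^2D$ and $N_2\ge c_1h$.

*Step 3: using exactness.* The coordinates of $\psi$ are polynomials of degree at most $s<m$. By (1) and (3), $\mathbf E_\xi[(\nabla_{B\cup U}f_\xi)\,\psi]=0$. That is,
$$\beta\,\mathbf E_\xi[\omega\,d_Bd_U\,\psi]=-\mathbf E_\xi[(\nabla_{B\cup U}\,\eta_\xi)\,\psi].$$
Take squared norms, sum over $B$ and $U$, and apply (5) and (4):
$$\sum_U\big\|\mathbf E_\xi[\omega\,d_U\,\psi\phi^{\mathsf T}]\big\|_F^2\le CDh^{2r}\Delta.$$
Multiplying a matrix by $\Pi$ on the right cannot increase its Frobenius norm. Therefore
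$$\sum_U\big\|\mathbf E_\xi[\omega\,d_U\,\psi\psi^{\mathsf T}]\big\|_F^2\le CDh^{2r}\Delta.\tag{6}$$

*Step 4: keeping the diagonal.* Put $y_k=d_k(\xi)d_k(\xi')$ for $k$ in the second block. The left side of (6) equals
$$\mathbf E_{\xi,\xi'}\big[\omega(\xi)\omega(\xi')\,\langle\psi(\xi),\psi(\xi')\rangle^2\,e_{2r}(y)\big].$$
By Lemma 1 with $v=h$, and by (5), this is at least
$$c\,\mathbf E_{\xi,\xi'}\Big[\langle\psi(\xi),\psi(\xi')\rangle^2\Big(\sum_ky_k\Big)^{2r}\Big]-CDh^r.$$
Every term of the last expectation is nonnegative. Keep only those with $\xi=\xi'\in G$, for which $\sum_ky_k=N_2$. Since $\sum_{\xi\in G}q(\xi)^2\ge\alpha^2/(4M)$, we obtain
$$c\,D^2h^{2r}/M\le CDh^{2r}\Delta+CDh^r.$$
This is the required bound. □

## 4. FAITHFUL COMPRESSION

### 4.1 The Optimal Length

The matching construction samples a fixed table of itemsets and then corrects the transition probabilities so that (1) holds exactly. We state it for a wider class of operators, to which Definitions 1 and 2 apply in their distributional form.

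**Statement 3.** *Let an operator have transition probabilities $\mu(x)a_t(x)$, where $1/K\le a_t(x)\le K$ for a constant $K$. For $0<\delta\le1$ it has an $s$-exact, $\delta$-faithful compression with $O(n^s/\delta^2)$ seeds.*

See Appendix A.1 for the proof. Our main result follows.

**Statement 4.** *Let $\rho=1/2$, let $m-s$ be even, and let $0\le\delta\le1$. The least number of seeds in an $s$-exact, $\delta$-faithful compression is*
$$\Theta\big(\min\{n^s/\delta^2,\ n^{(m+s)/2}\}\big).$$
*The lower bound holds for every $\rho$, and it is tight for every $\rho$ when $\delta\ge n^{-(m-s)/4}$.*

*Proof.* The upper bounds are Statement 3 and (2). For the lower bound, fix $\xi$. The values of $f_\xi/(\omega b)$ at any two transactions are within a factor $1+\delta$ of each other. Both $f_\xi$ and $\omega b$ have mean $1$ over $t$, so these values lie between $1/(1+\delta)$ and $1+\delta$. Since $\omega b\le\gamma$, we get $\Delta\le\gamma^2\delta^2$. Apply Statement 2. □

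If $m-s$ is odd and $s\ge2$, we can use the lower bound with $s-1$ in place of $s$. This shows that (2) is optimal for $\delta=0$ in that case too. The remaining case, $s=1$ with $m$ even, follows from Statement 9 below. Statements 1 and 3 give the third row of Table 1, for every $\rho$ and either parity.

### 4.2 An Efficient Construction

The table in Statement 3 is large. For $\rho=1/2$ we can replace it by a BCH code added to a small-bias generator of Alon et al. [4]. Repairing an almost independent distribution through its Fourier coefficients is a known idea (compare [5]). Here the coefficients in need of repair can be found by syndrome decoding.

The next statement holds for all values of the parameters. We count real arithmetic and biased coin tosses as single steps, and take the representations of the finite fields as given.

**Statement 5.** *Let $\rho=1/2$ and $0<\delta\le1$, and put*
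$$k=\lceil\log(n+1)\rceil,\qquad \ell=\lceil m/2+\log(3\gamma^2mk/\delta)\rceil.$$
*There is an $s$-exact, $\delta$-faithful compression of length $sk+2\ell$. The client runs in expected time $\gamma\cdot\mathrm{poly}(m,k,\ell)$. The server tests whether an item lies in $\tau(\xi)$ in time $\mathrm{poly}(m,k,\ell)$.*

*Proof.* Identify the items with distinct nonzero elements of $\mathbb F_{2^k}$. For an itemset $U$ let
$$H_l(U)=\sum_{i\in U}(i,i^3,\dots,i^{2l-1})\in\mathbb F_2^{lk}.$$
By the BCH bound, $H_l(U)\ne0$ when $1\le|U|\le2l$. Let $P_U$ be the binary polynomial, of degree below $mk$, whose coefficient vector is $H_m(U)$.

A seed is $\xi=(v,a,z)\in\mathbb F_2^{sk}\times\mathbb F_{2^\ell}\times\mathbb F_2^\ell$. Item $i$ belongs to $\tau(\xi)$ when
$$\langle v,H_s(\{i\})\rangle+\langle z,P_{\{i\}}(a)\rangle=0.$$
For a uniform seed,
$$\mathbf E\,\chi_U=\mathbf 1[H_s(U)=0]\cdot\pi(U),\tag{7}$$
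where $\pi(U)$ is the fraction of elements $a$ that are roots of $P_U$. If $1\le|U|\le2m$, then $\pi(U)\le mk/2^\ell$.

For any $T$, at most one set $B(T)$ of size at most $s$ satisfies $H_s(B(T))=H_s(T)$. Define
$$F_t(\xi)=b[\,|\tau(\xi)\cap t|\,]-\sum_{T\subseteq t,\ |T|>s}\kappa_{|T|}\,\pi(T\triangle B(T))\,\chi_{B(T)}(\tau(\xi)),$$
where a term is zero if $B(T)$ does not exist. Let $p'[t\to\xi]=F_t(\xi)/M$.

Fix $|A|\le s$ and compute $\mathbf E[F_t\chi_A]$ by (7). The terms of $b$ with $|T|\le s$ contribute $\kappa_{|A|}\mathbf 1[A\subseteq t]$. A term with $|T|>s$ contributes only if $A=B(T)$, and then its correction cancels it. This proves (1), including normalization, which is the case $A=\emptyset$.

Let $L=\sum_{T\subseteq t}|\kappa_{|T|}|$. By Cauchy–Schwarz and Parseval's identity, $L\le2^{m/2}\gamma$. So the total correction is at most $Lmk/2^\ell\le\delta/(3\gamma)$ in absolute value, and $F_t/b\in[1-\delta/3,\,1+\delta/3]$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, the compression is $\delta$-faithful.

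To sample, the client repeats these steps until a seed is accepted:

1. Draw a uniform seed $\xi$.
2. Draw $T\subseteq t$ with probability $|\kappa_{|T|}|/L$, by drawing its size first.
3. Evaluate $F_t(\xi)$ with the sum replaced by $L/|\kappa_{|T|}|$ times its $T$-th term (zero if $|T|\le s$). Accept with probability equal to this value divided by $2\gamma$.

The value in step 3 lies in $[0,2\gamma]$ and has mean $F_t(\xi)$ over $T$. So the output has the right distribution, and the expected number of rounds is $2\gamma$. The set $B(T)$ is found in time $\mathrm{poly}(s,k)$ by the syndrome decoder of [10]. The number of roots of $P_U$ is the degree of $\gcd(P_U,X^{2^\ell}-X)$, which is computed by repeated squaring. □

**Example 1.** Take $100{,}000$ items and transactions of size $50$, and suppose the server mines pairs. Let $\rho=1/2$, $\gamma=19$ and $\delta=0.01$. The BCH seed of [11] has $26\cdot17=442$ bits. Statement 5 gives $34+2\cdot52=138$ bits. Each support estimate of an item or a pair has the same distribution in both cases, and posterior odds change by at most $1\%$.

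## 5. PRESERVING AMPLIFICATION

We now allow seeds to have arbitrary posteriors and bound only the amplification. For the operators selected by the heuristic of [11], this still forces a small discrepancy.

**Definition 4.** *A threshold operator is* tuned *if $\nu=\mathbf E\,|R(t)\cap t|$ satisfies $j_*<\nu<j_*+1$.*

Giving more weight to a value $j$ raises the mean exactly when $j>\nu$. So an operator is tuned when its threshold is the unique one that maximizes the expected number of retained items.

**Statement 6.** *Let $R$ be tuned and $0\le\delta\le1$. Every $s$-exact, $(1+\delta)\gamma$-amplifying compression has $\Delta\le C(\delta+n^{-\lfloor s/2\rfloor})$.*

See Appendix A.2 for the proof.

**Statement 7.** *Let $R$ be tuned, and let $M$ be the least number of seeds in an $s$-exact, $\gamma$-amplifying compression.*

1. *If $m-s$ is even, then $M\ge c\,n^{\min\{\lfloor3s/2\rfloor,\,(m+s)/2\}}$.*
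2. *If $\rho=1/2$ and $m<2s$, then $M=\Theta(n^{\lfloor(m+s)/2\rfloor})$.*

*Proof.* Statements 2 and 6 give the first part. Together with (2), this gives the second part for even $m-s$. If $m-s$ is odd and $m<2s$, then $s\ge2$. Apply Statement 2 with $s-1$ in place of $s$. Now $r=(m-s+1)/2\le\lfloor s/2\rfloor$, so $\Delta=O(n^{-r})$ and $M\ge cn^{s-1+r}$. □

**Example 2.** Let $m=5$, $s=3$, $\rho=1/2$ and $\gamma=99$, which corresponds to the $1\%$ breach level in [11]. The threshold $j_*=4$ gives $\nu=570/130$, so the operator is tuned, and all its $\kappa_a$ are positive. A $3$-exact compression needs $\Theta(n^4)$ seeds at amplification $99$, but only $\Theta(n^3)$ seeds at amplification $99.01$.

For long transactions, on the other hand, the exponent in (2) can be reduced with no loss in $\gamma$ at all.

**Statement 8.** *Every threshold operator has an $s$-exact, $\gamma$-amplifying compression with $O(n^{3s+1})$ seeds.*

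The proof, in Appendix A.3, perturbs the distribution of false items. This lowers the amplification slightly without changing the distribution of any $s$ items. The saving then pays for Statement 3.

## 6. PUBLIC COINS AND PRIVACY BREACHES

Recall from [11] that an operator has a *$\rho_1$-to-$\rho_2$ breach* for a property $Q$, where $0<\rho_1<\rho_2<1$, if $Q$ has prior probability at most $\rho_1$ and some output gives it posterior probability at least $\rho_2$.

**Definition 5.** *An operator $R'$* adds no breaches *to $R$ if, for every prior, every property and all $\rho_1<\rho_2$, whenever $R'$ has a $\rho_1$-to-$\rho_2$ breach, so does $R$.*

The next lemma is the row-cone duality of Lin and Kifer [15], restated for breaches.

**Lemma 2.** *$R'$ adds no breaches to $R$ if and only if there are numbers $\lambda_{\xi,x}\ge0$ with $p'[t\to\xi]=\sum_x\lambda_{\xi,x}\,b[\,|x\cap t|\,]$ for all $t$ and $\xi$.*

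*Proof.* If such numbers exist, each posterior of $R'$ is an average of posteriors of $R$, so no breach is added.

Otherwise, Farkas' lemma gives a seed $\xi$ and numbers $a_t$ with $\sum_ta_tp'[t\to\xi]>0$ and $\sum_ta_tp[t\to x]\le0$ for all $x$. Subtract a small constant from all $a_t$ to make the latter inequalities strict. Take the prior proportional to $|a_t|$ and the property "$a_t>0$". Its posterior probability exceeds $1/2$ given $\xi$, and is below $1/2$ given any output of $R$. So its prior probability $\rho_1$ lies in $(0,1/2)$, and only $R'$ has a $\rho_1$-to-$\frac12$ breach. □

In a *public-coin* scheme, a coin that is independent of $t$ and known to the server selects an operator with at most $M$ outputs. From the coin and the output, the server computes estimates $Y_i$ with $\mathbf E[Y_i\mid t]=\mathbf 1[i\in t]$. Let $V=\max_{i,t}\operatorname{Var}[Y_i\mid t]$.

Under amplification alone, one bit gives $V=O(1)$, as in [1, 8]. The coin assigns random signs to the items, and the client reports the sign of a random one of its items by randomized response. Avoiding new breaches costs much more.

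**Statement 9.** *Let $m$ be even and $M\ge2$. If, for every value of the coin, the selected operator adds no breaches to $R$, then*
$$V\ge c\,\max\{1,\ n/M^{2/m}\}.$$
*For $\rho=1/2$, this is attained up to a constant factor.*

Thus bounded variance alone forces $\frac m2\log n-O(1)$ bits, the length that Bang and Lee [6] derive from exact simulation of the output. Our proof turns a moment bound into an information bound, in the manner of [7].

*Proof.* Arrange the items into $\lfloor n/2\rfloor$ pairs, and let $d=(d_k)_k$. Fix the coin, take $\lambda_{\xi,x}$ from Lemma 2, and put $\lambda(x)=\sum_\xi\lambda_{\xi,x}$. Since $b\ge1/\gamma$, we have $\sum_x\lambda_{\xi,x}\le\gamma q(\xi)$.

For every $t$, $\sum_x\lambda(x)\,b[\,|x\cap t|\,]=1$. By (3), $\sum_x\lambda(x)d_T(x)=0$ whenever $|T|=m$. For a unit vector $a$, apply Lemma 1 to $y_k=a_kd_k(x)$ and sum with weights $\lambda(x)$. This gives
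$$\sum_x\lambda(x)\langle a,d(x)\rangle^m\le C.\tag{8}$$

Exchanging the two items of pair $k$ shows that
$$\mathbf E_t\big[d_k(t)\,b[\,|x\cap t|\,]\big]=g(x)\,d_k(x),$$
where $g(x)$ depends only on $|x|$, and $|g(x)|\le\gamma m/n$. Let $v_\xi=\mathbf E_t[d(t)\,p'[t\to\xi]]$, and let $a$ be a unit vector in its direction. Hölder's inequality with (8), and the bound $\|d\|\le\sqrt n$, give
$$\|v_\xi\|\le\frac Cn\sum_x\lambda_{\xi,x}|\langle a,d(x)\rangle|\le\frac Cn\min\{q(\xi)^{1-1/m},\ \sqrt n\,q(\xi)\}.$$
By concavity,
$$\sum_\xi\frac{\|v_\xi\|^2}{q(\xi)}\le\frac C{n^2}\min\{M^{2/m},n\}.\tag{9}$$

Now let $t$ be uniform and $W_k=Y_{i_k}-Y_{i'_k}$. Averaging over the coin as well, we have $\mathbf E\langle d(t),W\rangle=\mathbf E_t\|d(t)\|^2\ge1$ and $\mathbf E\|W\|^2\le2(nV+m)$. Cauchy–Schwarz and (9) give
$$1\le Cn^{-2}\min\{M^{2/m},n\}\,(nV+m),$$
which implies the lower bound for large $n$.

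For the upper bound, BCH codes give an $(m+1)$-wise independent generator of $n'$ uniform bits with at most $M$ seeds, where $c\min\{n,M^{2/m}\}\le n'\le n$. The coin chooses a uniform set $S$ of $n'$ items, and a seed determines $x$ on $S$. The client chooses a seed with probability proportional to the average of $b[\,|x\cap t|\,]$ over the bits of $x$ outside $S$.

By $m$-wise independence the normalizing constant does not depend on $t$, so Lemma 2 applies. By $(m+1)$-wise independence, $Y_i=\frac n{n'}\mathbf 1[i\in S]\,\chi_{\{i\}}/\kappa_1$ is unbiased. Its second moment is $n/(n'\kappa_1^2)$. □

## 7. CONCLUSION

For nondegenerate operators with $\rho=1/2$, the seeds of [11] have optimal length, up to an additive constant, if posteriors must be preserved exactly. Any fixed tolerance reduces the optimal length to $s\log n+O(1)$. For even $m-s$ we found the whole tradeoff between these two lengths. Three questions remain open.

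- What is the exact exponent for $\gamma$-amplifying compression when $m>2s$?
- What is the tradeoff in $\delta$ when $m-s$ is odd?
- Can the exponent $(m+s)/2$ be attained for $\delta=0$ and every $\rho$?

## APPENDIX

## A. PROOFS

### A.1 Proof of Statement 3

We use two published facts. The first follows from hypercontractivity [18, Chapter 10]. Every polynomial $P$ of degree at most $k$ satisfies
$$\mathbf E_\mu|P|\ge c_{k,\rho}\,(\mathbf E_\mu P^2)^{1/2}.\tag{10}$$

The second follows from Bousquet's inequality [9]. Let $x^1,\dots,x^M$ be independent and identically distributed. Let $Z=\sup_g\frac1M\sum_ig(x^i)$, over a separable class of functions with $\mathbf Eg=0$, $|g|\le U$ and $\mathbf Eg^2\le v$. Then
$$\mathbf P\big[Z>2\,\mathbf EZ+\sqrt{2vu/M}+2Uu/M\big]\le e^{-u}.\tag{11}$$

We also need the duality behind Kashin representations [17].

**Lemma 3.** *Let $\Phi$ be a random vector on a finite probability space, with $\mathbf E|\langle y,\Phi\rangle|\ge c_0\|y\|$ for all $y$. Then every vector $z$ equals $\mathbf E[w\Phi]$ for some function $w$ with $|w|\le\|z\|/c_0$.*

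*Proof.* The compact convex set $\{\mathbf E[w\Phi]:|w|\le1\}$ has support function $\mathbf E|\langle y,\Phi\rangle|$. So it contains the ball of radius $c_0$. □

*Proof of Statement 3.* Let $\Phi=(\chi_A)_{|A|\le s}$, of dimension $D=\Theta(n^s)$. Then $\mathbf E_\mu\Phi\Phi^{\mathsf T}=I$ and $\|\Phi\|\le C\sqrt D$. Draw $x^1,\dots,x^M$ independently from $\mu$, where $M=\lceil C_1D/\delta^2\rceil$ and $C_1$ is a large constant. Write $\widehat{\mathbf E}$ for the average over this sample.

By symmetrization and contraction [14],
$$\mathbf E\sup_{\|y\|\le1}\Big|\widehat{\mathbf E}|\langle y,\Phi\rangle|-\mathbf E_\mu|\langle y,\Phi\rangle|\Big|\le4\sqrt{D/M}.$$
By (10) and Markov's inequality, with probability at least $3/4$ the sample satisfies the hypothesis of Lemma 3 with $c_0=c_{s,\rho}/2$.

Let $z_t=\mathbf E_\mu[a_t\Phi]-\widehat{\mathbf E}[a_t\Phi]$. Then $\mathbf E\|z_t\|\le K\sqrt{D/M}$. Apply (11) to the centered functions $a_t\langle y,\Phi\rangle$ with $\|y\|=1$, taking $v=K^2$, $U=C\sqrt D$ and $u=(m+1)\ln n$. For large $n$ we have $u^2\le D\le M$. A union bound shows that, with probability at least $1-1/n$, $\|z_t\|\le C\sqrt{D/M}$ for all $t$. Here $C$ does not depend on $C_1$.

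Fix a sample with both properties. If $C_1$ is large enough, Lemma 3 gives $z_t=\widehat{\mathbf E}[w_t\Phi]$ with $|w_t|\le\delta/(3K)$. Put
$$\tau(i)=x^i,\qquad p'[t\to i]=\frac{a_t(x^i)+w_t(i)}M.$$
Then $\sum_ip'[t\to i]\,\Phi(x^i)=\mathbf E_\mu[a_t\Phi]$, which gives both normalization and $s$-exactness. Finally, $Mp'[t\to i]/a_t(x^i)\in[1-\delta/3,\,1+\delta/3]$, so the compression is $\delta$-faithful. □

### A.2 Proof of Statement 6

*Proof.* Both $f_\xi$ and $\omega b$ lie in $[0,2\gamma]$, so $|\eta_\xi|\le2\gamma$. This settles $s=1$. Assume $s\ge2$, and let $k=2\lfloor s/2\rfloor$.

For an itemset $x$, put $u=|x|/n$, $J=|x\cap t|$, and
$$F_n(u)=\frac{\mathbf E_t[J\,b[J]]}{\mathbf E_t\,b[J]}.$$
The hypergeometric probabilities $\mathbf P_t[J=j]$ are polynomials in $u$ of degree at most $m$. As $n\to\infty$, their coefficients converge to those of the binomial probabilities. The limiting denominator is at least $1/\gamma$ on $[0,1]$. Hence $F_n$ and its first $k$ derivatives are bounded on $[0,1]$, uniformly for large $n$, and $F_n(\rho)\to\nu$. Since $R$ is tuned, there is a constant $a>0$ such that
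$$j_*+a\le F_n(u)\le j_*+1-a\qquad\text{whenever }|u-\rho|\le a.$$

Consider a seed whose itemset has $|u-\rho|\le a$. Put $\lambda=\min_tf_\xi(t)/b[0]$ and $e(t)=\lambda b[J]-f_\xi(t)$. If $J\le j_*$, then $e(t)\le0$. If $J>j_*$, amplification gives $e(t)\ge-\delta\gamma$. In both cases,
$$e(t)\,(J-F_n(u))\ge a|e(t)|-C\delta.$$
The mean of the left side over $t$ is $F_n(u)-\mathbf E_t[Jf_\xi]$.

Next, $\eta_\xi=(\lambda-\omega)b[J]-e$ has mean zero over $t$. Hence $|\lambda-\omega|\,\mathbf E_tb[J]\le\mathbf E_t|e|$, and $\mathbf E_t|\eta_\xi|\le2\,\mathbf E_t|e|$. It follows that
$$\mathbf E_t\,\eta_\xi^2\le\frac{4\gamma}a\big(F_n(u)-\mathbf E_t[Jf_\xi]\big)+C\delta+C(u-\rho)^k.\tag{12}$$
If $C$ is large enough, (12) also holds when $|u-\rho|>a$, because the other terms are bounded.

We now average (12) over $\xi$. Write $\mathbf E_R$ for the expectation over the output of $R$ on a uniform transaction. By $1$-exactness and Bayes' rule,
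$$\mathbf E_\xi\mathbf E_t[Jf_\xi]=\nu=\mathbf E_RF_n(u).$$
By $s$-exactness, the moments of $u$ up to order $k$ are the same under $\mathbf E_\xi$ and $\mathbf E_R$. Also
$$\mathbf E_R(u-\rho)^k\le\gamma\,\mathbf E_\mu(u-\rho)^k=O(n^{-k/2}).$$
Expanding $F_n$ at $\rho$ to order $k-1$, with remainder $O((u-\rho)^k)$, gives $\mathbf E_\xi F_n(u)-\mathbf E_RF_n(u)=O(n^{-k/2})$. Thus $\Delta\le C(\delta+n^{-k/2})$. □

### A.3 Proof of Statement 8

Let $\mu_u$ be the product distribution with item probability $u$, and put $J=|x\cap t|$. For $\theta>0$ define
$$S(u)=\mathbf P_{\mu_u}[J>j_*],\qquad H(u)=u^{j_*+1}(1-u)^{m-j_*},\qquad\Lambda_\theta=\frac{\theta H}{1+\theta S},$$
$$p_{u,\theta}[t\to x]=\mu_u(x)\,\frac{1+\theta\,\mathbf 1[J>j_*]}{1+\theta S(u)}.$$
The operator $R$ is the case $u=\rho$, $\theta=\gamma-1$. The first lemma reduces its marginals to $2s+1$ functions of $u$. The second shows that these functions can be adjusted independently.

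**Lemma 4.** *If $|A|\le s$, then $\sum_{x\supseteq A}p_{u,\theta}[t\to x]=u^{|A|}+G(u)\Lambda_\theta(u)$. Here $G$ is a polynomial of degree at most $s-1$ that depends on $A$ and $t$, but not on $\theta$.*

*Proof.* Let $a=|A\cap t|$. Let $\Gamma(u)$ be the covariance under $\mu_u$ of $\mathbf 1[J>j_*]$ and $\mathbf 1[A\cap t\subseteq x]$. The sum equals
$$u^{|A|}+u^{|A|-a}\,\frac{\theta\,\Gamma}{1+\theta S}.$$
The polynomial $\Gamma$ has degree at most $m+a$. Each configuration of $x\cap t$ with $J>j_*$ has probability divisible by $u^{j_*+1}$, so $u^{j_*+1}$ divides $\Gamma$. The same argument for the complementary event shows that $(1-u)^{m-j_*}$ divides $\Gamma$. Hence $\Gamma/H$ is a polynomial of degree at most $a-1$, and it is zero if $a=0$. □

**Lemma 5.** *Let $P$ and $G$ be polynomials of degrees at most $s$ and $s-1$. If $G\Lambda_\theta-P$ has a zero of order at least $2s+2$ at $\rho$, then $P=G=0$.*

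*Proof.* We have $u(1-u)S'=c_*H$, where $c_*=m\binom{m-1}{j_*}$. Also $u(1-u)H'=LH$, where $L=j_*+1-(m+1)u$. So $\Lambda=\Lambda_\theta$ satisfies
$$u(1-u)\Lambda'=L\Lambda-c_*\Lambda^2.\tag{13}$$
Multiply by $G^2$ and substitute $G\Lambda=P+O((u-\rho)^{2s+2})$. This shows that the polynomial
$$u(1-u)(P'G-PG')-LPG+c_*P^2$$
has a zero of order at least $2s+1$ at $\rho$. Its degree is at most $2s$, so it vanishes identically.

If $G=0$, it follows that $P=0$. Otherwise $P/G$ solves (13). Since $\deg G<2s+2$, the function $P/G$ is regular at $\rho$ and agrees there with $\Lambda$. By uniqueness of solutions of (13), $P(1+\theta S)=\theta GH$. But $1+\theta S$ is nonzero at $0$ and $1$, so $H$ divides $P$. As $\deg H=m+1>s$, we get $P=0$ and then $G=0$, a contradiction. □

*Proof of Statement 8.* Let $\theta=\gamma-1$ and $\theta'=\theta-\varepsilon$, where $\varepsilon=c_2n^{-s-1/2}$ and $c_2$ is a small constant. We seek a functional $\mathcal L F=\sum_{j=0}^{2s+1}\lambda_jF^{(j)}(\rho)$ such that
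$$\mathcal L(u^i)=\rho^i\quad(0\le i\le s),\qquad\mathcal L(u^i\Lambda_{\theta'})=\rho^i\Lambda_\theta(\rho)\quad(0\le i<s).$$
At $\varepsilon=0$ this linear system has the solution $(1,0,\dots,0)$, and by Lemma 5 it has full row rank. Its matrix depends smoothly on $\varepsilon$ and not otherwise on $n$. So it has a solution within $O(\varepsilon)$ of $(1,0,\dots,0)$.

By Lemma 4, the signed weights $\mathcal L(p_{u,\theta'}[t\to x])$ give every polynomial in $x$ of degree at most $s$ the same mean as $R(t)$ does. These weights have the form
$$\mu(x)\,\big(1+\theta'\mathbf 1[J>j_*]\big)\,\big(W_0+W_1(x)\big),\qquad W_0=\frac1{1+\theta'S(\rho)}.\tag{14}$$
Here $W_1$ does not depend on $t$. It is a linear combination, with coefficients $O(\varepsilon)$, of the functions
$$\frac{\partial^j}{\partial u^j}\frac{\mu_u(x)}{\mu(x)}\bigg|_{u=\rho}=\frac{j!}{\sigma^j}\sum_{|A|=j}\chi_A(x),\qquad 0\le j\le2s+1.$$
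Hence $(\mathbf E_\mu W_1^2)^{1/2}\le C\varepsilon n^{s+1/2}=Cc_2$.

Apply (10) and Lemma 3 to the vector $(\chi_A)_{|A|\le m+s}$ under $\mu$. We obtain a function $W_2$ with $|W_2|\le Cc_2$ that has the same inner product as $W_1$ with every polynomial of degree at most $m+s$. Choose $c_2$ so that $|W_2|\le W_0/2$, and replace $W_1$ by $W_2$ in (14).

The weights are now positive. Since $\mathbf 1[J>j_*]$ has degree at most $m$, the means of polynomials of degree at most $s$ are unchanged. In particular, the weights sum to $1$. So they define a $(\gamma-\varepsilon)$-amplifying operator with the same $s$-item marginals as $R$, whose density with respect to $\mu$ lies between two positive constants.

Compress this operator by Statement 3 with $\delta=\varepsilon/\gamma$. The result is an $s$-exact compression of $R$. Its amplification is at most $(1+\varepsilon/\gamma)(\gamma-\varepsilon)\le\gamma$, and it has $O(n^s/\varepsilon^2)=O(n^{3s+1})$ seeds. □
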